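# The Critical Dimension of Sigma-point Kalman Filters with Nonlinear Unknown Input Estimation under Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sigma-point Kalman filters are widely held to be more accurate than the extended Kalman filter (EKF), yet in fixed dimension and small noise the EKF is already optimal to leading order. We show that the filters separate when the dimension $N$ grows as the noise level $\sigma$ decreases. We consider uniformly detectable systems with nondegenerate Gaussian noise and dimension-free bounds on four derivatives, whose unknown input (UI) is a known function of the state plus noise. A filter is *efficient* if its truncated mean-square error in every state and UI direction is within $o(\sigma^2)$ of the Bayes optimum over an exponentially long horizon.

In the worst case over stable plants, the EKF loses efficiency at $N\asymp\sigma^{-1}$. With the standard matrix square roots, the cubature filter, the usual unscented filters and the UI sigma-point filter of Loo et al. go no further. The central-difference sigma-point filter loses efficiency only at $N\asymp\sigma^{-3/2}$. No deterministic filter exceeds the exponent $3/2$ with polynomially many model evaluations, or with $o(N^3)$ bits of memory about past models. In contrast, an EKF corrected by one random simulation is efficient for $N=o(\sigma^{-2})$. For unstable plants, the central-difference filter still has an exponent strictly above $1$.

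## I. Introduction

Robots and other autonomous systems must often infer both their internal states and the unmeasured forces acting on them. For linear systems, this problem was treated by Kitanidis [1] and by Gillijns and De Moor [2]. Loo et al. [3] allowed the UI to enter nonlinearly and modelled it as a function of the state plus noise. Their filter, the SPKF-nUI, propagates both quantities with the sigma-points of the unscented and cubature filters [4], [5]. Its motivating application is a soft robot, which has very many degrees of freedom.

A central claim of [3] is that sigma-points improve on linearization. The reason offered is that the leading remainder involves $ee^T-\Sigma$ in place of $ee^T$, where $e$ is the error and $\Sigma$ the filter covariance. However, $ee^T$ has rank one, so this difference is not small in norm. Any advantage must come from averaging, and it must survive the feedback of the errors into the gains.

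Existing theory does not settle the matter. Stability theorems [3], [6], [7] bound the error without comparing it with the optimum. Picard [8] proved small-noise efficiency of the EKF for continuous-time systems of fixed dimension. Single transforms and updates are compared in [9]–[11], and the unscented transform is known to miscompute the second-order covariance term [9]. For static posteriors, dimension-dependent bounds are available for Gaussian variational inference when $N\sigma$ is small [12], and for Laplace expansions beyond that range [13]. We know of no corresponding thresholds for recursive sigma-point filters.

For the class of systems specified in Section III, the contributions of this paper are:

1. We bound the excess over the Bayes risk, without assuming bounds on the filter covariance. Relative to $\sigma^2$, the excess is $O(N^2\sigma^2)$ for the EKF. For the central-difference Kalman filter (CDKF) of [14], [15] on stable plants, it is $O(N\sigma^2+N^4\sigma^6)$.
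2. We give one stable system on which the EKF, the SPKF-nUI and the usual unscented and cubature filters all fail once $N\gg\sigma^{-1}$.
3. We prove that the exponent $3/2$ cannot be improved by deterministic filters with polynomially many evaluations or subcubic memory. If only two derivatives are bounded, no deterministic filter with polynomially many evaluations improves on the exponent of the EKF.
4. We show that, on stable plants, one random simulation removes both barriers.

Several tools are borrowed. Integration by parts was used to compare approximate and optimal filters in [8], and to build control variates in [16]. Fooling functions are standard in numerical integration [17]. The quantity $(\sigma\sqrt N)^k$, which is a computational limit here, appears as a statistical limit in functional estimation [18].

Section II defines the filters and Section III proves the upper bounds. Section IV gives the lower bounds as three case studies. Section V collects the critical exponents, and Section VI concludes.

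## II. Sigma-point Kalman Filters with Nonlinear Unknown Input Estimation

Consider the system of [3], with known and possibly time-varying maps:

$$
x_{t+1}=f_t(x_t,u_t)+w_t,\qquad y_t=h_t(x_t)+v_t,\qquad u_t=\phi_t(x_t)+\varepsilon_t. \tag{1}
$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and $y_t\in\mathbb R^m$. With $z_t=(x_t,\varepsilon_t)$ and $\omega_t=(w_t,\varepsilon_{t+1})$, this becomes

$$
z_{t+1}=F_t(z_t)+\omega_t,\qquad y_t=h_t(z_t)+v_t,\qquad F_t(x,\varepsilon)=\big(f_t(x,\phi_t(x)+\varepsilon),\,0\big).
$$

Write the covariances of $z_0,\omega_t,v_t$ as $\sigma^2P_0^-,\sigma^2Q_t,\sigma^2R_t$. A *target* $\psi(z_T)$ is the inner product of $(x_T,u_T)$ with a unit vector.

A *transform* maps a function $g$, a point $\hat z$ and a matrix $P\succ0$ to a triple $(\hat g,G,\Delta)$. For $z\sim\mathcal N(\hat z,\sigma^2P)$, it approximates the mean of $g(z)$ by $\hat g$ and its covariance by $\sigma^2(GPG^T+\Delta)$. The EKF uses $(g(\hat z),Dg(\hat z),0)$.

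Sigma-point transforms use a square factor $\sqrt P\sqrt P^{\,T}=P$, a spread $b>0$ and the values $g_i^\pm=g(\hat z\pm b\sigma(\sqrt P)_i)$, where $(\sqrt P)_i$ is the $i$th column. They set

$$
q_i=\frac{g_i^++g_i^--2g(\hat z)}{2b^2},\qquad \hat g=g(\hat z)+\sum_iq_i,\qquad G(\sqrt P)_i=\frac{g_i^+-g_i^-}{2b\sigma}.
$$

The **central-difference transform** [14], [15] takes

$$
b^2=3,\qquad \sigma^2\Delta=2\sum_iq_iq_i^T. \tag{2}
$$

The **unscented transform** [4], with parameters $a\ge0$, $\alpha>0$, $\beta\ge0$, takes

$$
b^2=\alpha^2(\dim\hat z+a),\qquad \sigma^2\Delta=b^2\sum_iq_iq_i^T+(\beta-\alpha^2)\Big(\sum_iq_i\Big)\Big(\sum_iq_i\Big)^T. \tag{3}
$$

Each transform defines a filter as follows.

*Step 1 – Initialization:* Start from $\hat z_0^-=\mathbb E z_0$ and $P_0^-$.

*Step 2 – State Correction:* Transform $h_t$ at $(\hat z_t^-,P_t^-)$ to get $(\hat h_t,H_t,\Delta_t^h)$. With $\hat R_t=R_t+\Delta_t^h$, set

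$$
P_t=\big((P_t^-)^{-1}+H_t^T\hat R_t^{-1}H_t\big)^{-1},\quad K_t=P_tH_t^T\hat R_t^{-1},\quad \hat z_t=\hat z_t^-+K_t(y_t-\hat h_t). \tag{4}
$$

*Step 3 – State and UI Estimation:* Transform $\psi$ at $(\hat z_t,P_t)$ to get $\hat\psi$ and $G^\psi$. Report $\hat\psi$.

*Step 4 – State Prediction:* Transform $F_t$ at $(\hat z_t,P_t)$ to get $(\hat F_t,J_t,\Delta_t^F)$. With $\hat Q_t=Q_t+\Delta_t^F$, set

$$
\hat z_{t+1}^-=\hat F_t,\qquad P_{t+1}^-=J_tP_tJ_t^T+\hat Q_t. \tag{5}
$$

*Step 5 – Repeat:* Increase $t$ and return to Step 2.

The resulting EKF is the EKF-nUI of [3], and (2) gives the CDKF. The cubature filter uses (3) with $(a,\alpha,\beta)=(0,1,0)$. The SPKF-nUI uses (3) with $(\alpha,\beta)=(1,0)$ in two stages, first on $\phi_t$ in dimension $n$ and then on $f_t$ in dimension $n+d$.

The *risk* of an estimate is

$$
\mathbb E\min\{(\psi(z_T)-\hat\psi)^2,1\}.
$$

The truncation limits the effect of a rare loss of track. The *optimal risk* is the infimum over all functions of $y_0,\dots,y_T$. The *excess risk* $\mathcal E_T$ is the risk minus the optimal risk.

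## III. Stochastic Optimality Analysis

Throughout, $\|\cdot\|$ is the Euclidean norm or the norm it induces on multilinear maps. Fix

$$
N\ge\max\{n+d+m,\ \log(1/\sigma)\},\qquad \delta=\sigma\sqrt N.
$$

Thus one noise coordinate has size $\sigma$, while a whole noise vector has size at most about $\delta$. For a constant $\kappa\ge1$ and an integer $k\ge2$, we assume the following.

- **(A1)** The vectors $x_0-\mathbb Ex_0,w_t,v_t,\varepsilon_t$ are independent centered Gaussians with covariances between $\kappa^{-1}\sigma^2I$ and $\kappa\sigma^2I$.
- **(A2)** The maps $f_t,h_t,\phi_t$ are $C^k$, and their derivatives of orders $1,\dots,k$ have norm at most $\kappa$.
- **(A3)** The linearizations are uniformly detectable, cf. [19]. That is, there is an integer $1\le\tau\le\kappa$ such that, along every noise-free trajectory $\bar z_{t+1}=F_t(\bar z_t)$ started at any time $s$, every solution of $\zeta_{t+1}=DF_t(\bar z_t)\zeta_t$ satisfies
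$$
\|\zeta_{s+\tau}\|\le\tfrac12\|\zeta_s\|+\kappa\sum_{t=s}^{s+\tau-1}\|Dh_t(\bar z_t)\zeta_t\|.
$$

We measure the growth of the plant by

$$
\Gamma_L=1+\sum_{j=1}^L\sup\|DF_{s+j-1}(\bar z_{s+j-1})\cdots DF_s(\bar z_s)\|,
$$

where the suprema run over the same trajectories. The plant is *stable* if $\Gamma_L\le\kappa$ for all $L$.

In this section, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\kappa$, and $\delta$ is small in terms of $\kappa$. We take $k\ge4$ for the CDKF. We use two standard facts about a centered Gaussian vector $\xi$ with covariance at most $\kappa\sigma^2I$ [20]:

$$
\mathbb P\big(\|\xi\|>\sqrt\kappa\,\sigma(\sqrt{\dim\xi}+s)\big)\le e^{-s^2/2},\qquad \operatorname{Var}X(\xi)\le\kappa\sigma^2\,\mathbb E\|\nabla X(\xi)\|^2. \tag{6}
$$

### A. State Error Propagation

For symmetric $P$, write $D^2g:P=\sum_{i,j}P_{ij}\partial_i\partial_jg$. Diagonalizing $P$ gives

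$$
\|\sigma^2D^2g:P\|\le\delta^2\|D^2g\|\,\|P\|. \tag{7}
$$

**Lemma 1.** *Let $g$ be $h_t$, $F_t$ or $\psi$, and let $cI\preceq P\preceq CI$. The central-difference transform satisfies*

$$
G=Dg(\hat z)+O(\sigma\delta),\qquad \Delta=O(\delta^2),\qquad \hat g=g(\hat z)+\tfrac{\sigma^2}{2}D^2g(\hat z):P+O(\sigma^2\delta^2).
$$

*Proof.* By Taylor's theorem, each column of $(G-Dg(\hat z))\sqrt P$ is $O(\sigma^2)$. Its Frobenius norm is therefore $O(\sigma^2\sqrt N)$. Also,
$$q_i=\tfrac{\sigma^2}2D^2g(\hat z)[(\sqrt P)_i,(\sqrt P)_i]+O(\sigma^4).$$
Summing over at most $N$ indices gives the other two claims. ∎

For $z=\hat z+e$, define the remainder $r=g(z)-\hat g-Ge$. For both the EKF and the CDKF,

$$
r=O(\|e\|^2+\delta^2),\qquad Dg(z)-G=O(\|e\|+\delta^2). \tag{8}
$$

Let $e_t^-=z_t-\hat z_t^-$ and $e_t=z_t-\hat z_t$. Let $r_t^h,r^\psi,r_t^F$ be the remainders of Steps 2, 3 and 4 at the true state. Then, exactly,

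$$
e_t=(I-K_tH_t)e_t^--K_t(v_t+r_t^h),\qquad e_{t+1}^-=J_te_t+\omega_t+r_t^F. \tag{9}
$$

We count $\omega_{-1}:=e_0^-$ among the noise vectors.

### B. Kalman Gain and Covariance Bounds

**Lemma 2.** *There are $c_1,\bar p>0$, depending only on $\kappa$, with the following property. Suppose (4)–(5) are run with any matrices such that, for all $s<t$,*

$$
\|\omega_s\|,\ \|H_s-Dh_s(z_s)\|,\ \|J_s-DF_s(z_s)\|\le c_1,\qquad 0\preceq\Delta_s^h,\Delta_s^F\preceq I.
$$

*Then $\kappa^{-1}I\preceq P_t^-\preceq\bar pI$.*

*Proof.* The lower bound follows from (5) and (A1). Over $\tau$ steps, the trajectory stays within $O(c_1)$ of a noise-free one. For small $c_1$, (A3) and variation of constants therefore give, for arbitrary vectors $\zeta_0,\dots,\zeta_t$,

$$
\|\zeta_{s+\tau}\|\le\tfrac34\|\zeta_s\|+C\sum_{j=s}^{s+\tau-1}\big(\|\zeta_{j+1}-J_j\zeta_j\|+\|H_j\zeta_j\|\big).
$$

Iterating gives $\|\zeta_t\|^2\le CV(\zeta)$, where

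$$
V(\zeta)=\|(P_0^-)^{-1/2}\zeta_0\|^2+\sum_{j<t}\Big(\|\hat Q_j^{-1/2}(\zeta_{j+1}-J_j\zeta_j)\|^2+\|\hat R_j^{-1/2}H_j\zeta_j\|^2\Big).
$$

Minimizing $V$ successively over $\zeta_0,\dots,\zeta_{t-1}$ reproduces (4)–(5) and leaves $\zeta_t^T(P_t^-)^{-1}\zeta_t$. This proves the upper bound. ∎

When also $\|H_t\|\le\kappa+1$, (4) gives a constant $\underline p>0$ with

$$
\underline pI\preceq P_t\preceq P_t^-\preceq\bar pI. \tag{10}
$$

Put $A_t=J_t(I-K_tH_t)$ and $\rho_0^2=1-1/(\kappa\bar p)$. Under (10),

$$
A_tP_t^-A_t^T\preceq J_tP_tJ_t^T\preceq P_{t+1}^--\kappa^{-1}I\preceq\rho_0^2P_{t+1}^-.
$$

Hence $A_t$ contracts by $\rho_0$ in the norms $|e|_t=\|(P_t^-)^{-1/2}e\|$, and

$$
\|A_{t-1}\cdots A_s\|\le C\rho_0^{t-s}. \tag{11}
$$

Fix $\rho=(1+\rho_0)/2$.

**Lemma 3.** *There is $c_0>0$ such that the following holds for the EKF and the CDKF. If all noise vectors up to time $T$ have norm at most $c_0$, then (10) and the hypotheses of Lemma 2 hold for all $t\le T$, and*

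$$
\|e_t^-\|+\|e_t\|\le C\delta^2+C\sum_{s\le t}\rho^{t-s}\big(\|\omega_{s-1}\|+\|v_s\|\big).
$$

*Proof.* Suppose that (10) and $\|e_s^-\|\le c_2$ hold for $s<t$. By (8)–(9),
$$\|e_s\|\le C(\|e_s^-\|+\|v_s\|+\delta^2).$$
If $c_2,c_0,\delta$ are small, Lemmas 1 and 2 then give (10) at time $t$. Moreover, (8)–(9) give

$$
|e_{s+1}^-|_{s+1}\le(\rho_0+Cc_2)|e_s^-|_s+C(\|\omega_s\|+\|v_s\|+\delta^2),\qquad s<t.
$$

Choose $c_2$ with $\rho_0+Cc_2\le\rho$. Then choose $c_0$ and the bound on $\delta$ so that this recursion forces $\|e_t^-\|\le c_2$. This closes the induction and proves the estimate. ∎

### C. Stochastic Optimality Results

**Theorem 1.** *Assume (A1)–(A3). There are $c,C>0$, depending only on $\kappa$, such that the following hold for $\delta\le c$, every $T\le e^{c/\sigma^2}$ and every target.*

*(a) The EKF satisfies $\mathcal E_T^{1/2}\le C\delta^2$.*

*(b) If $k\ge4$, the CDKF satisfies, for every integer $L\ge0$,*

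$$
\mathcal E_T^{1/2}\le C\big(e^{-cL}\delta^2+\Gamma_L^2\,\sigma\delta+\Gamma_L^8\,\delta^4\big). \tag{12}
$$

*In particular, $\mathcal E_T^{1/2}\le C(\sigma\delta+\delta^4)$ for stable plants.*

*Proof.* We first prove three propositions. They reduce the excess risk to an explicit remainder, expand that remainder, and bound the terms of the expansion. We then sum the bounds.

Let $L_0=O(\log(1/\sigma))$ be the least integer with $\rho^{L_0}\le\sigma^2$. We may assume $T>2L_0$. Otherwise, prepend steps with $F_t\equiv\hat z_0^-$, $h_t\equiv0$ and $Q_t=P_0^-$. These change neither the estimates, the risks nor $\Gamma_L$, and they preserve (A3).

Let $\mathcal A$ be the event that all noise vectors up to time $T$ have norm at most $c_0$, and that those of the last $2L_0$ steps have norm at most $7\sqrt\kappa\,\delta$. By (6) and $N\ge\log(1/\sigma)$,

$$
\mathbb P(\mathcal A^c)\le C\sigma^{16}.
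$$

On $\mathcal A$, Lemma 3 shows that all errors are $O(1)$, and that they are $O(\delta)$ for $t\ge T-L_0$.

Define weights backward in time by $\pi_T=(G^\psi)^T$ and

$$
\lambda_t=(I-K_tH_t)^T\pi_t,\qquad \pi_{t-1}=J_{t-1}^T\lambda_t,\qquad \mu_t=-K_t^T\pi_t,\qquad \eta_t=P_t\pi_t.
$$

The weights are functions of the measurements. So is the event $\mathcal B\supset\mathcal A$ that (10) holds up to time $T$. On $\mathcal B$, all weights are $O(\rho_0^{T-t})$ by (11). Set

$$
\begin{aligned}
\mathcal R&=r^\psi+\sum_{t<T}\mathcal R_t^F+\sum_{t\le T}\mathcal R_t^h,\\
\mathcal R_t^F&=\lambda_{t+1}^Tr_t^F+\omega_t^TQ_t^{-1}\big[(DF_t(z_t)-J_t)\eta_t-\Delta_t^F\lambda_{t+1}\big],\\
\mathcal R_t^h&=\mu_t^Tr_t^h+v_t^TR_t^{-1}\big[(Dh_t(z_t)-H_t)\eta_t-\Delta_t^h\mu_t\big].
\end{aligned} \tag{13}
$$

**Proposition 1.** *For both filters, $\mathcal E_T\le\mathbb E[\mathcal R^21_{\mathcal A}]+C\sigma^8$.*

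*Proof.* Let $p(z,y)$ be the joint density of the states and measurements up to time $T$. Let $\mathcal S$ be the derivative of $-\sigma^2\log p$ with respect to $(z_0,\dots,z_T)$ in the direction $(\eta_0,\dots,\eta_T)$:

$$
\mathcal S=\eta_0^T(P_0^-)^{-1}e_0^-+\sum_{t<T}\omega_t^TQ_t^{-1}\big(\eta_{t+1}-DF_t(z_t)\eta_t\big)-\sum_{t\le T}v_t^TR_t^{-1}Dh_t(z_t)\eta_t.
$$

The direction depends only on $y$, and $p(\cdot,y)$ and its gradient are integrable. Hence $\mathbb E[\mathcal S\mid y]=0$. Also, $\mathbb E[\mathcal S^21_{\mathcal B}]\le C$.

Equations (4)–(5) imply $P_t=P_t^-(I-K_tH_t)^T$ and $H_tP_t=\hat R_tK_t^T$. Therefore

$$
\eta_t=P_t^-\lambda_t,\qquad \eta_{t+1}-J_t\eta_t=\hat Q_t\lambda_{t+1},\qquad H_t\eta_t=-\hat R_t\mu_t.
$$

Unrolling (9) gives

$$
\psi(z_T)-\hat\psi=r^\psi+\lambda_0^Te_0^-+\sum_{t<T}\lambda_{t+1}^T(\omega_t+r_t^F)+\sum_{t\le T}\mu_t^T(v_t+r_t^h).
$$

The last three displays yield the exact identity

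$$
X:=\psi(z_T)-\hat\psi=\mathcal S+\mathcal R. \tag{14}
$$

Write any competing estimate as $\hat\psi+Y_0$, and let $Y$ be $Y_0$ clipped to $[-\frac12,\frac12]$. On $\mathcal A$ we have $|X|\le\frac12$, so the competitor's loss is at least

$$
(X-Y)^2=X^2-2\mathcal SY+(Y^2-2\mathcal RY)\ge X^2-2\mathcal SY-\mathcal R^2.
$$

Since $\mathbb E[\mathcal SY1_{\mathcal B}]=0$, Cauchy–Schwarz gives $|\mathbb E[\mathcal SY1_{\mathcal A}]|\le C\mathbb P(\mathcal A^c)^{1/2}$. The filter's own risk is at most $\mathbb E[X^21_{\mathcal A}]+\mathbb P(\mathcal A^c)$. Subtracting proves the claim. ∎

On $\mathcal A$, (8) shows that the terms of (13) with index $t$ are $O(\rho^{T-t})$, and $O(\rho^{T-t}\delta^2)$ if $t\ge T-L_0$. Thus $\mathcal R=O(\delta^2)$ for both filters, which proves (a).

For (b), first let $L\le L_0$, and put

$$
t_0=T-L,\qquad \gamma=\Gamma_L^2\delta,\qquad \vartheta_t=\rho^{t-t_0}\delta.
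$$

If $\gamma^2>\delta$, the last term of (12) exceeds $\delta^2$ and we are done. So assume $\gamma^2\le\delta$, which makes $\gamma$ small.

Condition on the noise vectors preceding $v_{t_0}$, with values compatible with $\mathcal A$. The remaining noise is $\xi=(v_{t_0},\omega_{t_0},\dots,v_T)$. Let $\|\xi\|_\infty$ be the largest norm of its blocks.

Let $\bar z_t$ be the noise-free trajectory from $z_{t_0}$. Barred matrices and weights, called *nominal*, are computed from $\bar P_{t_0}^-=P_{t_0}^-$ using exact Jacobians at $\bar z_t$ and $\Delta=0$. They are nonrandom under the conditioning. They satisfy (10)–(11), by Lemma 2 applied with the noise switched off from $t_0$ on.

Define the linearized errors by

$$
\ell_{t_0}^-=0,\qquad \ell_t=(I-\bar K_t\bar H_t)\ell_t^--\bar K_tv_t,\qquad \ell_{t+1}^-=\bar J_t\ell_t+\omega_t.
$$

They are $O(\|\xi\|_\infty)$. Their covariances obey the same affine recursion as $\sigma^2\bar P_t^-$ and $\sigma^2\bar P_t$, started from zero. Hence

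$$
\mathbb E[\ell_t\ell_t^T]=\sigma^2\bar P_t+O(\sigma^2\rho^{t-t_0}), \tag{15}
$$

and likewise for $\ell_t^-$ and $\bar P_t^-$.

We write $[j]$ for any polynomial of the form

$$
\sum_{0\le i\le j,\ \ i\equiv j\ (\mathrm{mod}\ 2)}B_i[\xi,\dots,\xi],\qquad \|B_i\|\le C\gamma^j\delta^{-i}.
$$

Here $B_i$ is nonrandom and $i$-linear, its arguments carry the norm $\|\cdot\|_\infty$, and its values may be vectors or multilinear maps. On $\mathcal A$ we have $[j]=O(\gamma^j)$. A bounded bilinear product of $[i]$ and $[j]$ is $[i+j]$, and $\delta^2[j]$ is $[j+2]$.

**Proposition 2.** *On $\mathcal A$, every transform of the CDKF at a time $t_0\le t\le T$ satisfies*

$$
\begin{aligned}
r&=\bar r+[3]+O(\gamma^4+\sigma\delta^2+\delta\vartheta_t),\qquad \bar r:=\tfrac12D^2g(\bar z_t):(\ell\ell^T-\sigma^2\bar P),\\
Dg(z_t)-G&=D^2g(\bar z_t)[\ell,\cdot]+[2]+O(\gamma^3+\sigma\delta+\vartheta_t).
\end{aligned} \tag{16}
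$$

*Here $(\ell,\bar P)$ is $(\ell_t^-,\bar P_t^-)$ for $g=h_t$, and $(\ell_t,\bar P_t)$ otherwise. Each of $\lambda_t,\mu_t,\eta_t$ equals its nominal value plus $\rho^{T-t}\big([1]+O(\gamma^2+\vartheta_t)\big)$.*

*Proof.* We repeatedly solve recursions of the forms $X_{t+1}=\bar A_tX_t+Y_t$ and $X_{t+1}=\bar A_tX_t\bar A_t^T+Y_t$. By (11), this preserves the classes $[j]$, $O(\gamma^j)$ and $O(\vartheta_t)$, with constants independent of $L$.

*Trajectory.* We have
$$z_{t+1}-\bar z_{t+1}=\bar J_t(z_t-\bar z_t)+\omega_t+O(\|z_t-\bar z_t\|^2).$$
Since $\Gamma_L^2\delta$ is small, induction gives $z_t-\bar z_t=O(\Gamma_L\delta)$. The quadratic terms then contribute $O(\Gamma_L^3\delta^2)$, so
$$z_t=\bar z_t+[1]+O(\gamma^2).$$
The estimation errors are $O(\delta)$, so $\hat z_t^-,\hat z_t,H_t,J_t$ are within $O(\gamma)$ of their nominal values.

*Covariance.* The covariance update consists of sums, products and inverses of uniformly positive definite matrices. Its second derivative is therefore bounded in operator norm, independently of the dimension. With $E_t=P_t^--\bar P_t^-$ and a bounded nonrandom linear map $\mathcal L_t$,

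$$
E_{t+1}=\bar A_tE_t\bar A_t^T+\mathcal L_t(H_t-\bar H_t,J_t-\bar J_t)+O(\|E_t\|^2+\gamma^2). \tag{17}
$$

The terms $\Delta=O(\delta^2)$ are included in $O(\gamma^2)$. As $E_{t_0}=0$, induction gives $E_t=O(\gamma)$, and so $K_t-\bar K_t=O(\gamma)$.

*First order.* By (9),

$$
\begin{aligned}
e_{t+1}^--\ell_{t+1}^-={}&\bar A_t(e_t^--\ell_t^-)+(A_t-\bar A_t)e_t^-\\
&-(J_tK_t-\bar J_t\bar K_t)v_t+r_t^F-J_tK_tr_t^h.
\end{aligned} \tag{18}
$$

The initial value is $O(\delta)$ and the forcing is $O(\gamma^2)$. Thus $e=\ell+O(\gamma^2+\vartheta_t)$ for the prior error, and by (9) also for the posterior error. Consequently, $\hat z_t^-$ and $\hat z_t$ have the form

$$
\text{nominal value}+[1]+O(\gamma^2+\vartheta_t). \tag{19}
$$

By Taylor's theorem and Lemma 1, so do $H_t,J_t,G^\psi$ and $D^2g(\hat z)$. By (17) and (4), so do $P_t^-,P_t,K_t$ and $A_t$.

*Second order.* For $e=O(\delta)$, Taylor's theorem and Lemma 1 give

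$$
\begin{aligned}
r&=\tfrac12D^2g(\hat z)[e,e]-\tfrac{\sigma^2}2D^2g(\hat z):P+\tfrac16D^3g(\hat z)[e,e,e]+O(\delta^4+\sigma\delta^2),\\
Dg(z)-G&=D^2g(\hat z)[e,\cdot]+\tfrac12D^3g(\hat z)[e,e,\cdot]+O(\delta^3+\sigma\delta).
\end{aligned} \tag{20}
$$

The first-order expansions and (7) show that $r=\bar r+O(\gamma^3+\delta\vartheta_t)$, where $\bar r$ is of class $[2]$. The forcing in (18) is therefore $[2]+O(\gamma^3+\vartheta_t)$. Hence both errors satisfy

$$
e=\ell+[2]+O(\gamma^3+\vartheta_t).
$$

Insert this, (19) and $D^3g(\hat z)=D^3g(\bar z_t)+O(\gamma)$ into (20). Using (7) and $e,\ell=O(\delta)$, we obtain (16).

*Weights.* We have
$$\lambda_t-\bar\lambda_t=\bar A_t^T(\lambda_{t+1}-\bar\lambda_{t+1})+(A_t-\bar A_t)^T\lambda_{t+1}.$$
Solving backward gives $\lambda_t-\bar\lambda_t=O((T-t+1)\rho_0^{T-t}\gamma)$. Substitute this bound and (19) into the forcing, and solve again. Since $\vartheta_t$ is decreasing and $(T-t+1)^2\rho_0^{T-t}\le C\rho^{T-t}$, the stated expansion of $\lambda_t$ follows. Those of $\mu_t$ and $\eta_t$ follow from their definitions and (19). ∎

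**Proposition 3.** *For $t\ge t_0$, the conditional $L^2$ norms of $\mathcal R_t^F1_{\mathcal A}$ and $\mathcal R_t^h1_{\mathcal A}$ are at most*

$$
C\rho^{T-t}(\sigma\gamma+\gamma^4)+C\rho^L\delta^2.
$$

*The same holds for $r^\psi1_{\mathcal A}$, with $t=T$.*

*Proof.* By Proposition 2 and $\Delta_t^F=O(\delta^2)$, on $\mathcal A$ we have

$$
\mathcal R_t^F=\mathcal Q_t-\omega_t^TQ_t^{-1}\Delta_t^F\bar\lambda_{t+1}+\rho^{T-t}\big([3]+O(\gamma^4+\sigma\delta^2+\delta\vartheta_t)\big),
$$

where

$$
\mathcal Q_t=\bar\lambda_{t+1}^T\bar r_t^F+\omega_t^TQ_t^{-1}D^2F_t(\bar z_t)[\ell_t,\bar\eta_t].
$$

The $O(\cdot)$ term obeys the claimed bound. For the other three terms, note that $\mathbb E\|\xi\|_\infty^4\le C\delta^4$ by (6), because $\xi$ has $O(N)$ blocks. Also, for a scalar $i$-linear form $B$, the Euclidean gradient of $B[\xi,\dots,\xi]$ has norm at most $i\|B\|\|\xi\|_\infty^{i-1}$.

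- The polynomial $[3]$ is odd, so its mean is zero. By (6), its $L^2$ norm is at most $C\sigma\gamma^3/\delta\le C\sigma\gamma$.
- The polynomial $\mathcal Q_t$ is a constant plus a quadratic form of norm $O(\rho^{T-t})$. By (6), its standard deviation is $O(\rho^{T-t}\sigma\delta)$. Since $\omega_t$ is independent of $\ell_t$, (7) and (15) show that its mean is $O(\rho^L\delta^2)$.
- Replace $\Delta_t^F$ by zero whenever its norm exceeds $C\delta^2$. This changes nothing on $\mathcal A$. The resulting matrix is independent of $\omega_t$, so its term has $L^2$ norm $O(\rho^{T-t}\sigma\delta^2)$.

The proof for $\mathcal R_t^h$ is identical, because $v_t$ is independent of $\ell_t^-$ and $\Delta_t^h$. For $r^\psi$, apply the first two estimates to (16). ∎

We now sum the bounds. On $\mathcal A$, the terms of (13) with $t<t_0$ total $O(\rho^L\delta^2+\sigma^2)$. Applying Proposition 3 to the others and removing the conditioning gives

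$$
\mathbb E[\mathcal R^21_{\mathcal A}]^{1/2}\le C\big((L+1)\rho^L\delta^2+\sigma\gamma+\gamma^4\big).
$$

Proposition 1 now yields (12) for $L\le L_0$. At $L=L_0$, the first term above is $O(\sigma\delta)$. Since $\Gamma_L$ is nondecreasing, (12) also holds for $L>L_0$. This proves Theorem 1. ∎

**Remarks.**

- The term $\bar r$ is the centered remainder noticed in [3]. Its norm need not be smaller than that of the EKF remainder. The gain is that its component in any fixed direction fluctuates by only $O(\sigma^2\sqrt N)$, whereas the uncentered version can have a mean of order $\sigma^2N$.
- No regularity of the factor $\sqrt P$ is needed beyond measurability.

### D. Nonlinear Remainder Errors

On a stable plant, the remainder $\mathcal R$ of the EKF is nearly constant, so one sample of it is enough to remove it. Simulate an independent copy of (1) and run a second EKF on that copy. All simulated states and noises are known, so its remainder $\mathcal R'$ can be computed from (13). This takes a bounded number of model and Jacobian evaluations per step.

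**Theorem 2.** *Under the hypotheses of Theorem 1(a), suppose that the plant is stable. Then the randomized estimate $\hat\psi+\mathcal R'$ satisfies $\mathcal E_T^{1/2}\le C\sigma\delta$.*

*Proof.* Regard $\mathcal A$ as a convex set of noise sequences. On $\mathcal A$, let a dot denote differentiation along a unit direction in that space.

Stability gives some $j\le4\kappa$ for which all $j$-step Jacobian products along noise-free trajectories have norm at most $1/4$. For small $c_0$, those along the true trajectory have norm at most $1/2$. Hence $\dot z_t=O(1)$.

For an EKF remainder,
$$\dot r=(Dg(z)-Dg(\hat z))\dot z-D^2g(\hat z)[\dot{\hat z},e].$$
Let $M_1=\max_t\|\dot e_t^-\|$, $M_2=\max_t\|\dot P_t^-\|$ and $\epsilon=c_0+\delta^2$. Differentiating (4), (5) and (9), and using Lemma 3, gives

$$
\dot e_{t+1}^-=A_t\dot e_t^-+O\big(1+\epsilon(M_1+M_2)\big),\qquad \dot P_{t+1}^-=A_t\dot P_t^-A_t^T+O(1+M_1+\epsilon M_2).
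$$

By (11), $M_1$ and $M_2$ are $O(1)$ when $\epsilon$ is small. The derivatives of the weights are then $O(\rho^{T-t})$. Each term of (13) thus has derivative at most $C\rho^{T-t}$ times the size of the errors and noises it contains. Summing gives $\dot{\mathcal R}=O(\delta)$.

So $\mathcal R$ is $C\delta$-Lipschitz on $\mathcal A$. Extend it to all noise sequences with the same Lipschitz constant. By (6), the extension has variance $O(\sigma^2\delta^2)$. With $\mathcal A'$ the corresponding event for the simulation,

$$
\mathbb E[(\mathcal R-\mathcal R')^21_{\mathcal A\cap\mathcal A'}]\le C\sigma^2\delta^2.
$$

By (14), the corrected error is $\mathcal S+\mathcal R-\mathcal R'$. Moreover, $\mathcal S$ has mean zero given the measurements and the simulation. The proof of Proposition 1 therefore applies on $\mathcal A\cap\mathcal A'$. ∎

## IV. Illustrative Examples

In this section, $N$ is a sufficiently large integer with $\sigma^{-1}\le N\le\sigma^{-2}$. All noises and the initial state are $\mathcal N(0,\sigma^2I)$. Constants may depend on $k$, but not on $N$ or $\sigma$.

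### A. Case Study 1: The EKF and the Unscented Filters

**Theorem 3.** *There are a stable time-invariant system and a target with the following properties. The system satisfies (A1)–(A3) for every $k$, with $\kappa$ depending only on $k$. At every $T\ge1$, the optimal risk is at most $3\sigma^2$, while each of these filters has risk at least $c\delta^4$:*

- *the EKF;*
- *the SPKF-nUI, for any $a\ge0$;*
- *the filter based on (3), for any $a\ge0$ and $\alpha^2+\beta\ge1$.*

*The sigma-point filters are assumed to use the Cholesky or symmetric square root.*

The last case includes the cubature filter and the customary choice $\beta=2$.

*Proof.* Let $n_0=\lfloor(N-3)/2\rfloor$ and $x=(\chi,\chi',p)\in\mathbb R^{n_0}\times\mathbb R^{n_0}\times\mathbb R$. With $\theta=\sigma/\delta^2\le1$, set

$$
\phi(x)=\sqrt{1+\|\chi\|^2},\qquad f(x,u)=(0,0,u),\qquad h(x)=\theta p.
$$

The derivative bounds are dimension-free. Any product of two Jacobians of $F$ vanishes, which gives (A3) and stability. Take the target $p_T$. Since $\phi$ is $1$-Lipschitz, $\operatorname{Var}p_T\le3\sigma^2$, and this bounds the optimal risk.

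Every listed filter keeps a diagonal state covariance and assigns $(\chi,\chi')$ mean zero and covariance $\sigma^2I$. If $V$ is its predicted variance of $p_T$, then

$$
p_T-\hat p_T=(1-K\theta)(p_T-\hat p_T^-)-Kv_T,\qquad K=\frac{\theta V}{\theta^2V+\sigma^2}. \tag{21}
$$

For the EKF, $\hat p_T^-=1$ and $V=2\sigma^2$, so $1-K\theta\ge1/3$. The error is $(1-K\theta)(\phi(x_{T-1})-1)$ plus independent symmetric noise. It exceeds $c\delta^2$ with probability at least $c$.

For the transform (3) of $\phi$, exactly $n_0$ of the $q_i$ are nonzero, and they equal
$$q=\frac{\sqrt{1+b^2\sigma^2}-1}{b^2}.$$
The second stage of the SPKF-nUI is exact because $f$ is linear. Since $b^2\ge2\alpha^2n_0$, all the sigma-point filters listed have

$$
V\ge n_0q^2\big(b^2/2+\beta n_0\big).
$$

If $b\sigma\le1$, then $q\ge\sigma^2/3$, so $V\ge(\alpha^2+\beta)n_0^2\sigma^4/9$. If $b\sigma>1$, then $bq\ge\sigma/3$, so $V\ge n_0\sigma^2/18$. In both cases $V\ge c\delta^4=c\sigma^2/\theta^2$, and hence $K\ge c/\theta$.

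The term $Kv_T$ in (21) is independent of the other term and has standard deviation at least $c\delta^2$. This proves the bound. ∎

Thus the EKF fails through a bias. The unscented filters fail by inflating a variance, which makes them trust a weak sensor.

### B. Case Study 2: Filters with Limited Evaluations

We call a filter *deterministic* if it uses no random numbers and ignores $y_t$ whenever $h_t\equiv0$. The second condition prevents pure sensor noise from serving as a random number generator. All the filters of Section II meet it, since their gain is then zero.

**Theorem 4.** *Let $k\ge2$ and $2\le M\le e^{cN}$. Suppose a deterministic filter accesses $\phi$ only through its values and derivatives at $M$ adaptively chosen points per step. Then there is a stable system satisfying (A1)–(A3) with $\kappa=1$ on which the optimal risk for $u_0$ is at most $2\sigma^2$, while the filter's risk is at least*

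$$
c\,\delta^{2k}/(\log M)^{2k-2}.
$$

*Proof.* Take $f=0$, $h=0$, $n=N-2$ and $d=m=1$. Run the filter with $\phi=0$. It queries fixed points $\delta p_1,\dots,\delta p_M$ and returns a fixed number $\hat u$. Let $a_i=p_i/\|p_i\|$, or any unit vector if $p_i=0$. With $B=10\log M$, put

$$
\Psi(x)=B^{-1}\log\sum_ie^{Ba_i^Tx}.
$$

Then $0\le\Psi(x)-\max_ia_i^Tx\le0.1$. Evaluated on unit vectors, $D^j\Psi$ is $B^{j-1}$ times a joint cumulant of variables bounded by $1$. Hence $\|D^j\Psi\|\le CB^{j-1}$.

Take a smooth function $\Theta$ equal to $1$ on $(-\infty,0.3]$ and to $0$ on $[0.4,\infty)$. Define

$$
g(x)=\Theta(\Psi(x))\big(1-\Theta(\|x\|^2)\big),\qquad \phi_\pm(x)=\pm A\,g(x/\delta),\qquad A=c\,\delta^kB^{1-k}.
$$

For small $c$, both $\phi_\pm$ satisfy (A2) with $\kappa=1$. In particular, $\operatorname{Var}u_0\le2\sigma^2$.

The function $g$ vanishes near every $p_i$. Its first factor does so if $\|p_i\|\ge1/2$, and its second factor does so otherwise. The filter therefore returns $\hat u$ for both signs.

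On the other hand, $x_0/\delta\sim\mathcal N(0,I/N)$, so
$$\mathbb P\big(g(x_0/\delta)=1\big)\ge1-Me^{-N/50}-e^{-cN}\ge\tfrac12.$$
For one of the signs, $|\pm A-\hat u|\ge A$. Since $\varepsilon_0$ is independent and symmetric, the risk for that sign is at least $A^2/4$. ∎

### C. Case Study 3: Filters with Limited Memory

We now allow unlimited computation and arbitrarily smooth models. The models are revealed in time order, and $f_0$ cannot be consulted after the prediction at time $0$.

**Theorem 5.** *Suppose a deterministic filter passes from time $0$ to time $1$ either at most $cN^3$ bits, or only the exact mean and covariance of $x_1$. Let $k\ge2$, $\Lambda\ge2$ and $T\ge1$, with $\Lambda^{T-1}\delta\le1$. Then there is a system satisfying (A1)–(A3), with $\kappa$ depending only on $k$ and $\Lambda$, on which the optimal risk for $u_T$ is at most $C\sigma^2$, while the filter's risk is at least*

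$$
c\,(\Lambda^2/2)^{2(T-1)}\,\delta^8.
$$

*For $T=1$ the plant is stable.*

*Proof.* Let $n_0=\lfloor(N-1)/5\rfloor$. Consider $n_0\times n_0\times n_0$ tensors $W$ with entries $\pm n_0^{-1/2}$, viewed as trilinear forms or as bilinear maps.

For random signs and fixed unit arguments, Hoeffding's inequality gives $\mathbb P(|W[\cdot,\cdot,\cdot]|>s)\le2e^{-n_0s^2/2}$. A union bound over three $1/4$-nets of size $9^{n_0}$ shows that at least half of the tensors satisfy $\|W\|\le C_0$, for an absolute constant $C_0$. We use only these tensors.

*The system.* Write $x=(\chi_1,\chi_2,\chi_3)\in(\mathbb R^{n_0})^3$. Let $\Xi$ be a smooth radial cutoff, equal to $1$ for $\|x\|\le C_0+3$ and to $0$ for $\|x\|\ge C_0+4$. Set

$$
f_0=\big(\chi_1,\chi_2,\Xi(x)W[\chi_1,\chi_2]\big),\qquad f_t=(\Lambda\chi_1,\Lambda\chi_2,\chi_3/2)\quad(1\le t<T),
$$

and $f_t=0$ for $t\ge T$. Let $h_0=0$, and $h_t=(\chi_1,\chi_2)$ for $t\ge1$. Let $\phi_t=0$ except for

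$$
\phi_T(x)=\Xi(x)\,U[\chi_1,\chi_2,\chi_3],\qquad \|U\|\le2C_0.
$$

Assumption (A2) holds because of the cutoff. After time $0$, the first two blocks are measured and the third contracts by at least $1/2$ per step, which gives (A3). For $T=1$, only $DF_0$ is nonzero, so the plant is stable.

*Two tensors with the same message.* The message passed on at time $0$ depends only on $W$. A Hamming ball of radius $n_0^3/4$ contains at most a fraction $e^{-n_0^3/8}$ of all sign tensors. With $cN^3$ bits and $c$ small, two admissible tensors $W,W'$ that differ in at least $n_0^3/4$ entries must therefore share a message.

For the mean and covariance message, take $W'=-W$. Changing the sign of $\chi_1$ or $\chi_2$ shows that the third block of $x_1$ is centered and uncorrelated with the other two. The two messages thus agree.

In both cases, put $U=W-W'$. Its Frobenius norm satisfies $\|U\|_F^2\ge n_0^2$.

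*The filter's risk.* Drive the two systems with the same initial state and noise. Their measurements agree, and hence so do their estimates. Let $j=T-1$, and let $\chi_i$ now denote the initial blocks. While the cutoffs are inactive,

$$
u_T=\Lambda^{2j}U\big[\chi_1+\zeta_1,\ \chi_2+\zeta_2,\ 2^{-j}W[\chi_1,\chi_2]+\zeta_3\big]+\varepsilon_T. \tag{22}
$$

Here the $\zeta_i$ are independent weighted sums of process noises, with covariances at most $2\sigma^2I$. With probability $1-Ce^{-cN}$, all $\chi_i,\zeta_i$ have norm at most $\delta$, and then the cutoffs are inactive. On that event,

$$
u_T-u_T'=(\Lambda^2/2)^jZ,\qquad Z=U\big[\chi_1+\zeta_1,\ \chi_2+\zeta_2,\ U[\chi_1,\chi_2]\big].
$$

We have $\mathbb EZ=\sigma^4\|U\|_F^2\ge c\delta^4$. By (6), $\operatorname{Var}Z\le C\sigma^2\delta^6=C\delta^8/N$. So with probability at least $1/2$, the two targets differ by at least $c(\Lambda^2/2)^j\delta^4$, a quantity less than $1$. One of the two systems has the stated risk.

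*The optimal risk.* The gradient of the polynomial (22) with respect to $(\chi_i,\zeta_i,\varepsilon_T)$ has $L^2$ norm $O(1+\Lambda^{2j}\delta^2)=O(1)$. Its variance is therefore $O(\sigma^2)$. Reporting its mean gives risk at most $C\sigma^2+Ce^{-cN}\le C\sigma^2$. ∎

## V. Results and Discussions

Fix $k$ and a sufficiently large $\kappa$, and let $N=\lfloor\sigma^{-\nu}\rfloor$ with $\sigma\to0$. The *critical exponent* of a filter is the supremum of those $\nu\in(0,2)$ for which $\mathcal E_T=o(\sigma^2)$, uniformly over the systems considered, all targets and all $T\le e^{c/\sigma^2}$. We call a class of plants *subexponential* if it is defined by $\Gamma_L\le\kappa e^{a_L}$ for a fixed nonnegative sequence $a_L=o(L)$.

**Corollary 1.** *Under (A1)–(A3), and with Cholesky or symmetric square roots, the critical exponents are as follows.*

| Filter | Smoothness | Plants | Critical exponent |
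|---|---|---|---|
| EKF | $k\ge2$ | stable or arbitrary | $1$ |
| SPKF-nUI, cubature, unscented with $\alpha^2+\beta\ge1$ | $k\ge2$ | stable | at most $1$ |
| CDKF | $k\ge4$ | stable or subexponential | $3/2$ |
| CDKF | $k\ge4$ | arbitrary | greater than $1$ |
| Any deterministic filter with polynomially many evaluations | $k\ge2$ | stable | at most $2-2/k$ |
| Any deterministic filter with $o(N^3)$ bits of memory | $k\ge2$ | stable | at most $3/2$ |
| Randomized EKF of Theorem 2 | $k\ge2$ | stable | $2$ |

*Proof.* We have $\delta\asymp\sigma^{1-\nu/2}$, so $\delta^j=o(\sigma)$ exactly when $\nu<2-2/j$. The upper bounds on the exponents follow from Theorems 3–5. Theorem 5 applies to the CDKF with a zero-bit message, because its sigma-points at time $0$ lie on the coordinate axes, where $W[\chi_1,\chi_2]=0$.

The lower bounds for the two EKFs follow from Theorems 1(a) and 2. For subexponential plants, choose $L=O(\log(1/\sigma))$ in (12) with $e^{-cL}\le\sigma$. Then $\Gamma_L=\sigma^{-o(1)}$, and the bound is $o(\sigma)$ for $\nu<3/2$.

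For arbitrary plants, $\Gamma_L\le C^L$. Choose $L$ to be a small multiple of $\log(1/\sigma)$ with $\Gamma_L^8\le\sigma^{-1/4}$. For $\nu\le5/4$, (12) is then $O(\sigma^{2-\nu+c})+o(\sigma)$. This is $o(\sigma)$ for some $\nu>1$. ∎

A restriction on growth is necessary for the CDKF to reach $3/2$. In Theorem 5, take the largest admissible $T$. The square root of the risk is then at least $c\Lambda^{-2}\delta^{2+\log2/\log\Lambda}$. On arbitrary plants, the exponent of the CDKF therefore tends to $1$ as $\kappa\to\infty$.

These results give a precise form to the claim of [3]. Centering the remainder does produce a polynomial advantage over linearization. In the worst case, however, the SPKF-nUI loses that advantage through its covariance formula. Steps 1–5 with the transform (2) retain it, using $2(n+d)+1$ points per transform.

The scope has limits. The UI model is taken to be exact with a Gaussian residual, so arbitrary deterministic inputs are not covered. The lower bounds are worst-case constructions and do not rank the filters on a particular robot. The constants have not been optimized.

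## VI. Conclusion

For detectable small-noise systems with four bounded derivatives and stable dynamics, linearization has critical dimension $\sigma^{-1}$ and the central-difference filter has critical dimension $\sigma^{-3/2}$. The usual unscented rules do not improve on the first. No deterministic filter with polynomially many evaluations or subcubic memory improves on the exponent of the second, whereas one random simulation gives efficiency for all $N=o(\sigma^{-2})$. We leave open whether an equally cheap randomized correction works for unstable plants, and what the thresholds are when the UI has no stochastic model.
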